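# Growth curves: minimax rates for the structural mean from unbalanced data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage model of Boularan, Ferré and Vieu (1994), a twice differentiable mean curve is estimated at the rate $N^{-2/5}$ by pooling $N$ measurements taken on sufficiently many individuals. We ask how far this extends to the structural mean, that is, to the average age at which a given height is reached. The individual curves have slope bounded away from zero, lie in a Hölder ball of known order $s>1$, and are measured with noise at independent random ages.

For arbitrary nonrandom numbers of measurements per individual, we determine the pointwise minimax risk up to logarithmic factors. We deduce, with the same accuracy, the best rate for a study with $N$ measurements and $k$ cohorts. For $s=2$, the best balanced design gives $N^{-4/13}$ up to logarithms. Two cohorts give the exact order $N^{-2/5}$ for the pointwise, $L_1$ and $L_2$ errors. The number of cohorts needed for the pooled rate is finite for each $s>1$ and tends to infinity as $s\downarrow1$. Landmarks defined through a monotone derivative are also treated.

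*AMS Subject Classification:* Primary 62G08, 62C20; secondary 62K05

*Key words:* Growth curves; minimax lower bound; multilevel estimate; structural mean; unbalanced data

## 1. Introduction

A longitudinal study usually says more about a population than about any one of its members. Boularan, Ferré and Vieu (1994) quantified this in the model

$$Y^j=X^j(T)+\text{error},\qquad X^j=m_1+m_2^j,\qquad j=1,\dots,J,\tag{1.1}$$

where $m_1$ is common to the population and $m_2^j$ is a centred random curve. Individual $j$ is measured at $n_j$ random ages. With two derivatives and $J$ large enough, a kernel smoother applied to all $N$ measurements estimates $m_1$ at the rate $N^{-2/5}$. By Stone (1982), this *pooled rate* cannot be improved.

Their paper leaves room for improvement in two other directions. First, the method is meant for unbalanced data, but their condition (3.8) requires nearly equal $n_j$. Second, they observe that $m_1$ blurs the pubertal spurt, since children pass through it at different ages. For a curve describing typical growth they refer to Gasser and Kneip (1991), who average the ages at which individuals reach the same landmark. For increasing curves each height is a landmark, and one obtains

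$$\theta(y)=E\,X^{-1}(y).\tag{1.2}$$

We call $\theta$ the structural mean. Its inverse function is the structural expectation of Dupuy, Loubes and Maza (2011).

We show that these two directions are linked: the pooled rate extends to (1.2), but only if the balance condition is dropped. Roughly, an individual gives information on the details of $\theta$ of width $h$ only when that individual's own crossing age can be located to within $h$. Fine details therefore need heavily measured individuals, while coarse details need many individuals. Theorems 1 and 2 turn this into a formula for the pointwise minimax risk, valid for all $(n_1,\dots,n_J)$ up to logarithmic factors. Theorem 3 solves the resulting design problem. Theorem 4 shows that a balanced study misses the pooled rate even if the ages are chosen sequentially.

For $m_1$, minimax rates are due to Cai and Yuan (2011). Unequal $n_j$ are studied by Zhang and Wang (2016) and Cai, Chakraborty and Vuursteen (2024), and the choice of a common $n_j$ by Horiguchi, Ma and Szabó (2023). For that target nothing is gained in rate by unbalancing a study, since one measurement per individual already gives the pooled rate.

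For structural means, Kneip and Gasser (1992) and Chakraborty and Panaretos (2021) analyse methods which smooth each curve before registering it. The limit theorems of Dupuy et al. (2011) concern noiseless data, and the minimax results of Bigot and Gendre (2013) concern shifted curves.

The closest results we know are for other sampling models. Mean quantile functions of random distributions are studied by Bigot et al. (2018). Their minimax rates for a common number of draws per individual are given in arXiv:2612.35086. Lee and Kennedy (2026) obtain minimax rates for a binomial mixing density which depend, as ours do, on the whole list of sample sizes. We know of no earlier minimax result for (1.2) from noisy curves with arbitrary $n_j$.

Our tools have a long history. We expand a smoothed functional around a pilot estimate (see Nemirovski, 2000), the pilot being a median of independent estimates (Nemirovsky and Yudin, 1983). Products are truncated as in Smolyak (1963), a device related to those of Kerkyacharian and Picard (1996) and Robins et al. (2008). Individuals are combined as in multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). The lower bounds use moment matching, following Lepski, Nemirovski and Spokoiny (1999).

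The estimates are defined in Section 2 and the results are stated in Section 3. Section 4 works out the case $s=2$, and Section 5 contains the proofs.

## 2. Multilevel estimates

The observations are the ages $t_i^j\in[0,1]$ and the responses

$$Y_i^j=X^j(t_i^j)+\varepsilon_i^j,\qquad i=1,\dots,n_j,\quad j=1,\dots,J.\tag{2.1}$$

The nonrandom positive integers $n_j$ form the *design*. The *budget* is an integer $N\ge2$ such that $\sum_jn_j\le N$.

Landmarks of derivatives can be treated at no extra cost. Fix an integer $r\ge0$ and a smoothness $s>r+1$. Suppose that $V=X^{(r)}$ is increasing, and put

$$\theta(y)=E\,V^{-1}(y),\qquad y\in S=[1/4,3/4].$$

The case $r=0$ is (1.2). The case $r=2$ covers the mean age at peak velocity, on an age window where acceleration decreases. For this one changes sign and scale and adds a known quadratic. We write

$$p=s-r>1,\qquad q=r+\tfrac12,\qquad \kappa=\frac{2s+1}{p}>2,\qquad d=\lceil s\rceil-1,$$

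so that $2p+2q=2s+1$.

We first define, for each level $l\ge0$, an estimate $T_l$ of $V^{-1}(y)$ which uses $\nu_l$ measurements of one individual. Let $h=2^{-l}$. For $l\ge1$, let $H$ be the largest power of $1/2$ with $H^p\le h/l^3$, and put

$$u=\log_2(H/h),\qquad K=\lceil48s+32\rceil\,l,\qquad b=\lceil H^{-(2s+1)}\rceil.$$

Since $p>1$, there is $l_0\ge1$ such that $0\le u\le l$ for all $l\ge l_0$. For $l<l_0$ take $\nu_l=1$ and $T_l=0$. For $l\ge l_0$ take $\nu_l=2Kb$, and split the measurements into $2K$ batches of size $b$.

For $v=0,\dots,u$, fit to batch $a$ a least squares polynomial of degree $d$ on each dyadic cell of length $2^{-v}H$. The fit is set to zero on cells where it is not unique. Let $F_{a,v}(t)$ be its $r$th derivative.

Let $\tilde V(t)$ be a median of $F_{K+1,0}(t),\dots,F_{2K,0}(t)$. With the grid $\mathcal T=\{0,h^2,2h^2,\dots,1\}$, the pilot estimate is

$$\hat V(t)=t/2+\max_{x\in\mathcal T,\ x\le t}\{\tilde V(x)-x/2\}.\tag{2.2}$$

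The first $K$ batches serve to estimate the powers of $V-\hat V$. Put $Z_{a,0}=F_{a,0}-\hat V$, and $Z_{a,v}=F_{a,v}-F_{a,v-1}$ for $v\ge1$. Define

$$U_0=1,\qquad U_1=\frac1K\sum_{a=1}^KF_{a,u}-\hat V,\qquad U_\mu=\sum_{v_1+\dots+v_\mu\le u}\ \prod_{a=1}^\mu Z_{a,v_a}\quad(2\le\mu\le K),$$

where the $v_a$ are nonnegative integers.

Take a kernel $\Phi'$ whose Fourier transform is real, even, infinitely differentiable, equal to 1 near 0, and supported in $[-1,1]$. Let $\Phi(x)=\int_{-\infty}^x\Phi'$, and set

$$T=\sum_{\mu=0}^K\frac{(-1/h)^\mu}{\mu!}\int_0^1\Phi^{(\mu)}\Big(\frac{y-\hat V(t)}h\Big)U_\mu(t)\,dt.\tag{2.3}$$

Then $T_l$ is the point of $[-h^{-(2s+1)},h^{-(2s+1)}]$ nearest to $T$.

We now combine the individuals. If $l\ge1$ and $n_j\ge\nu_l$, form $\lfloor n_j/\nu_l\rfloor$ disjoint groups of $\nu_l$ measurements of individual $j$. In each group compute $T_l-T_{l-1}$, using the first $\nu_{l-1}$ measurements for $T_{l-1}$. Let $D_l^j$ be the average over the groups. Define the weights

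$$w_l^j=1\{n_j\ge\nu_l\}\min\{1,n_j2^{-(2s+1)l}\},\qquad W_l=\sum_jw_l^j.$$

The sequence $W_l$ is nonincreasing and $W_0=J$. Let $L$ be the last level with $W_L\ge1$. Our estimate is

$$\hat\theta(y)=\sum_{l=1}^L\frac1{W_l}\sum_{j:\,n_j\ge\nu_l}w_l^jD_l^j.\tag{2.4}$$

Its construction requires only the knowledge of $r$ and $s$.

## 3. Asymptotic properties

Fix $A\ge2$ and $\sigma>0$. Let $\|X\|_s$ be the maximum of the sup norms of $X,X',\dots,X^{(d)}$ and of the Hölder constant of order $s-d$ of $X^{(d)}$. We assume that the individuals are independent. Their curves have a common unknown law under which, almost surely,

$$\|X\|_s\le A,\qquad V'\ge1/2,\qquad V(0)\le1/8,\qquad V(1)\ge7/8.\tag{3.1}$$

Given $X^j$, the pairs $(t_i^j,\varepsilon_i^j)$ are i.i.d., with a conditional law which does not depend on $j$. The ages are independent of the curve and have an unknown density $f$, and

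$$1/A\le f\le A,\qquad E(\varepsilon\mid X,t)=0,\qquad E(\varepsilon^2\mid X,t)\le\sigma^2.\tag{3.2}$$

Let $R_y=\inf\sup E|\tilde\theta(y)-\theta(y)|$, where the infimum is over all estimates and the supremum is over all such models. Define $R_1\le R_2\le R_\infty$ in the same way, with the norms of $L_1(S)$, $L_2(S)$ and $L_\infty(S)$. The letters $c$ and $C$ denote positive constants depending only on $r,s,A,\sigma,\Phi$, and in Theorem 3 on $k$. In particular they do not depend on the design.

The design enters through

$$I(h)=\sum_{j:\ n_j\ge h^{-\kappa}}\min\{1,n_jh^{2s+1}\},\qquad \Psi=\sup_{0<h\le1}\frac{h^p}{\sqrt{1+I(h)}}.\tag{3.3}$$

Let $\Psi_0\le\Psi$ be obtained by replacing $I(h)$ with $J(h)=\#\{j:n_j\ge h^{-\kappa}\}$.

**Remark 1.** A detail of $V$ of width $h$ has size at most of order $h^p$. The factor $\min\{1,n_jh^{2s+1}\}$ measures the information on it carried by individual $j$, and such a factor also arises for $m_1$. What is particular to $\theta$ is the restriction $n_j\ge h^{-\kappa}$. It says that the individual rate $n_j^{-p/(2s+1)}$ is at most $h$.

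**Theorem 1.** *Under the above assumptions, the following hold for every design.*

(i) *The estimate* (2.4) *satisfies*
$$\sup_{y\in S}\{E(\hat\theta(y)-\theta(y))^2\}^{1/2}\le C(\log N)^{4p+1}\Psi.$$

(ii) $R_\infty\le C(\log N)^{4p+2}\Psi$.

Let $\gamma_*=p/(2s+1)$ be the exponent of the pooled rate.

**Theorem 2.** *For every design and every $y\in S$:*

(i) $R_y\ge c(\log N)^{-p}\,\Psi$;

(ii) $R_1\ge c(\log N)^{-p}\,\Psi_0$;

(iii) $\min(R_y,R_1)\ge cN^{-\gamma_*}$.

*These bounds hold even if the ages are known to be uniform and the errors to be independent $\mathcal N(0,\sigma^2)$ variables. Bounds* (i) *and* (ii) *also hold if $m_1$ is revealed to the statistician.*

Thus $R_y$ equals $\Psi$ up to powers of $\log N$, whatever the design. Part (iii) is the classical bound.

We turn to the choice of the design. We say that it has *$k$ cohorts* if the $n_j$ lie in a union of $k$ intervals of the form $[x,2x]$. A design with one cohort is called *balanced*. This is weaker than condition (3.8) of Boularan et al. (1994). Put

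$$\alpha=\frac{2p^2}{2s+1},\qquad e_i=1+\alpha+\dots+\alpha^{i-1},\qquad \gamma_k=\frac12\Big(1-\frac1{e_{k+1}}\Big).$$

Consider the design in which, for $i=1,\dots,k$,

$$\lfloor N/(kx_i)\rfloor\ \text{individuals are measured}\ x_i=\lceil N^{e_i/e_{k+1}}\rceil\ \text{times each}.\tag{3.4}$$

**Theorem 3.** *Fix $k\ge1$.*

(i) *For every design with $k$ cohorts, each of $R_y,R_1,R_2,R_\infty$ is at least*
$$c(\log N)^{-p}N^{-\gamma_k}+cN^{-\gamma_*}.$$

(ii) *For the design* (3.4) *and $N$ large enough, each of $R_y,R_1,R_2$ is at most*
$$C(\log N)^{4p+1}N^{-\gamma_k}+CN^{-\gamma_*},$$
*and $R_\infty\le C(\log N)^{4p+2}(N^{-\gamma_k}+N^{-\gamma_*})$.*

The best exponent with $k$ cohorts is therefore $\min(\gamma_k,\gamma_*)$, for all four errors. When $\gamma_k>\gamma_*$, the design (3.4) is optimal among all designs, up to a constant factor, for $R_y$, $R_1$ and $R_2$.

Such a $k$ always exists, because $\gamma_k$ increases to $\min(p\gamma_*,1/2)>\gamma_*$. No single $k$ works for all $s$. Indeed, at $p=1$ the formulas give $\gamma_k<\gamma_*$ for each fixed $k$ and $r$, and this persists for $p$ close to 1.

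A balanced design reaches the exponent $\gamma_*$ if and only if $p(2r-1)\ge2r+1$. For the age at peak velocity this means $s\ge11/3$. For the structural mean (1.2) it never happens. The next result shows that this last failure is not caused by the randomness of the ages.

**Theorem 4.** *Let $r=0$, let the curves satisfy* (3.1), *and let the errors be independent $\mathcal N(0,\sigma^2)$ variables. Allow each age to be chosen as a function of all earlier observations and of an independent randomization. For every balanced design, every such rule and every estimate, the worst-case expected error, at a given $y\in S$ or in $L_1(S)$, is at least*
$$c(\log N)^{-s}N^{-s/(2s+2)}.$$

We have not optimized the powers of $\log N$. For the integrated and uniform errors, our bounds settle the design problem, but we do not claim that they match for every individual design.

## 4. An illustration

Take $r=0$ and $s=2$, the smoothness order used by Boularan et al. (1994). Then

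$$\alpha=8/5,\qquad\gamma_1=4/13,\qquad\gamma_*=2/5,\qquad\gamma_2=52/129>2/5.$$

So two cohorts are necessary and sufficient for the pooled rate.

Suppose that the budget is shared equally between individuals measured $x_1$ times and individuals measured $x_2\ge x_1$ times. Formulas (5.12) and (5.13) below, together with $I(h)\le Nh^5$, give

$$\Psi\asymp(x_1/N)^{1/2}+x_1^{-4/5}(x_2/N)^{1/2}+x_2^{-4/5}+N^{-2/5}.\tag{4.1}$$

The first term comes from the sampling of individuals. The second comes from the details that only the second cohort can see, and the third from those that neither can see. The table gives some values of the pointwise minimax risk, up to logarithms.

| Measurements per individual | Risk for $\theta(y)$ |
|---|---|
| $N^{1/5}$ for all | $N^{-4/25}$ |
| $N^{1/2}$ for all | $N^{-1/4}$ |
| $N^{5/13}$ for all (best balanced design) | $N^{-4/13}$ |
| $N^{1/5}$ in one cohort, $N^{1/2}$ in the other | $N^{-2/5}$ |

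The first two designs are poor separately and optimal together.

There is little freedom in this choice. If $x_1=N^{a_1}$ and $x_2=N^{a_2}$, then (4.1) is of order $N^{-2/5}$ exactly when

$$a_1\le\frac15,\qquad\frac12\le a_2\le\frac{1+8a_1}5.$$

This is the triangle with vertices $(3/16,1/2)$, $(1/5,1/2)$ and $(1/5,13/25)$. The design (3.4) corresponds to the interior point $(25/129,65/129)$. These comparisons concern rates only, and (2.4) has not been tuned for samples of practical size.

## 5. Proofs of theorems

**Proof of Theorem 1(i).** Write $\tau=V^{-1}(y)$ and $h=2^{-l}$. The main task is to show that, for all $l\ge0$,

$$|E(T_l\mid X)-\tau|\le Ch^p,\qquad E\big((T_l-\tau)^2\mid X\big)\le C\Big(h^{2p}+\frac1{\nu_lh^{2q}}\Big).\tag{5.1}$$

This is trivial for $l<l_0$. Let $l\ge l_0$, condition on $X$, and put $M=H^p$. Then $2^{-p}h/l^3<M\le h/l^3$.

*Step 1: the least squares fits.* Consider a batch and a cell of length $g=2^{-v}H\ge h$. Let $\phi$ be the vector of orthonormal Legendre polynomials of degree at most $d$ on the cell, extended by zero. Let $\Sigma=b^{-1}\sum_i\phi(t_i)\phi(t_i)^\top$.

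The eigenvalues of $E\Sigma$ lie in $[1/A,A]$. Each entry of $\Sigma$ is an average of independent variables whose size and variance are at most $C/g$. By Bernstein's inequality, the eigenvalues of $\Sigma$ lie in $[1/(2A),2A]$ except with probability $Ce^{-cbg}$. Now $bg\ge h^{1-\kappa}\ge1/h$, and there are at most $4K/h$ pairs of a batch and a cell. So this property holds for all pairs, except with probability $Ch^{6s+2}$.

Suppose that it holds. Then $F_{a,v}(t)=\sum_i\beta_iY_i$, where $\beta_i=b^{-1}\phi^{(r)}(t)^\top\Sigma^{-1}\phi(t_i)$. Hence $\sum\beta_i^2\le C/(bg^{2r+1})$. The first diagonal entry of $\Sigma$ shows that the cell contains at most $2Abg$ ages, so $\sum|\beta_i|\le Cg^{-r}$. The fit reproduces the Taylor polynomial of $X$ at $t$, whose remainder on the cell is at most $Cg^s$. Conditionally on the ages, we obtain

$$|EF_{a,v}(t)-V(t)|\le CM2^{-pv},\qquad \operatorname{Var}F_{a,v}(t)\le CM^22^{2qv}.\tag{5.2}$$

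*Step 2: the pilot.* By (5.2), each $F_{a,0}(x)$ is within $CM$ of $V(x)$ with conditional probability at least $3/4$. By Hoeffding's inequality, so is the median $\tilde V(x)$, except with probability $e^{-K/8}\le h^{6s+4}$. The grid $\mathcal T$ has at most $2h^{-2}$ points.

The function $V(t)-t/2$ is nondecreasing and Lipschitz, and $h^2\le CM$. So if the medians are accurate on the whole grid, (2.2) gives

$$\sup_t|\Delta(t)|\le CM,\qquad\text{where }\Delta=V-\hat V.\tag{5.3}$$

Let $\mathcal E$ be the event that (5.3) and all the eigenvalue bounds hold. Then $P(\mathcal E^c)\le Ch^{6s+2}$. This event is determined by the ages and the last $K$ batches. We write $E_*$ and $\mathrm{sd}_*$ for the expectation and standard deviation given these variables, and we work on $\mathcal E$ in Steps 3 and 4.

*Step 3: the powers of $\Delta$.* Fix $t$. Put $\delta_{a,v}=E_*Z_{a,v}$ for $v\le u$, and $\delta_{a,u+1}=V-E_*F_{a,u}$. For each $a$, (5.2) and (5.3) give

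$$\sum_{v=0}^{u+1}\delta_{a,v}=\Delta,\qquad|\delta_{a,v}|\le CM2^{-pv},\qquad(E_*Z_{a,v}^2)^{1/2}\le CM2^{qv}.$$

The batches are conditionally independent. Hence $\Delta^\mu-E_*U_\mu$ is the sum of the products $\prod_a\delta_{a,v_a}$ over the indices in $\{0,\dots,u+1\}^\mu$ with $\sum v_a>u$. This sum, and the one defining $U_\mu$, have at most $(3l)^\mu$ terms. For $2\le\mu\le K$ it follows that

$$|E_*U_\mu-\Delta^\mu|\le(CMl)^\mu2^{-pu},\qquad\mathrm{sd}_*U_\mu\le(CMl)^\mu2^{qu}.\tag{5.4}$$

Directly from (5.2),

$$|E_*U_1-\Delta|\le CM2^{-pu},\qquad\mathrm{sd}_*U_1\le CM2^{qu}K^{-1/2}.\tag{5.5}$$

*Step 4: the expansion.* Let $\tau(x)$ be the Lebesgue measure of $\{t:V(t)\le x\}$. It equals $V^{-1}(x)$ on $[1/8,7/8]$. By (3.1) and the formulas for the derivatives of an inverse, its Hölder norm of order $p$ on that interval is at most $C$.

Since $0\le\tau(x)\le1$ and $y\in S$, the function $\tau(\cdot)$ differs from its Taylor polynomial at $y$, of degree $\lceil p\rceil-1$, by at most $C|x-y|^p$ on the whole line. The kernel $\Phi'$ decreases rapidly and has integral 1, and its other moments vanish. By Fubini's theorem,

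$$\int_0^1\Phi\Big(\frac{y-V(t)}h\Big)dt=\int\Phi'(x)\,\tau(y-hx)\,dx=\tau+O(h^p).\tag{5.6}$$

The function $\Phi$ is entire. So the left side of (5.6) equals the expression (2.3), with $U_\mu$ replaced by $\Delta^\mu$ and the sum continued to infinity.

Bernstein's inequality for functions of exponential type gives $\|\Phi^{(\mu)}\|_{L_1}\le\|\Phi'\|_{L_1}$ for $\mu\ge1$. The pilot is piecewise linear, with slope $1/2$ and upward jumps. Therefore

$$\int_0^1\Big|\Phi^{(\mu)}\Big(\frac{y-\hat V(t)}h\Big)\Big|dt\le Ch\qquad(\mu\ge1).\tag{5.7}$$

By (5.3), the terms with $\mu>K$ contribute at most $C\sum_{\mu>K}C^\mu/\mu!\le C2^{-K}\le Ch^p$. Also,

$$h\sum_{\mu\ge2}\frac{(CMl/h)^\mu}{\mu!}\le\frac{CM^2l^2}h\le\frac{CM}l.$$

We have $M2^{-pu}=h^p$ and $M2^{qu}\le C(bh^{2q})^{-1/2}$. Combining (5.4)–(5.7) with Minkowski's inequality, we get

$$|E_*T-\tau|\le Ch^p,\qquad\mathrm{sd}_*T\le\frac{C(K^{-1/2}+l^{-1})}{(bh^{2q})^{1/2}}\le\frac C{(\nu_lh^{2q})^{1/2}}.$$

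*Step 5: the truncation.* We have $|T_l-\tau|\le|T-\tau|$. On $\mathcal E$,

$$E_*|T_l-T|\le h^{2s+1}E_*T^2\le Ch^{2s+1-2q}=Ch^{2p}.$$

On $\mathcal E^c$ we use $|T_l-\tau|\le2h^{-(2s+1)}$. This event adds at most $Ch^{2s}$ to both the bias and the mean squared error. This proves (5.1).

*Step 6: combining the individuals.* The sequence $\nu_l$ is nondecreasing, and $\nu_l\asymp l^{1+3\kappa}2^{\kappa l}$ for $l\ge1$. In particular $\nu_l\le C\nu_{l-1}$. Given $X^j$, the groups forming $D_l^j$ are independent, and there are at least $n_j/(2\nu_l)$ of them. So (5.1) gives

$$E(D_l^j)^2\le C\Big(h^{2p}+\frac1{n_jh^{2q}}\Big)\le\frac{Ch^{2p}}{w_l^j}.$$

As the individuals are independent, the $l$th term of (2.4) has variance at most $Ch^{2p}/W_l$.

The mean $ED_l^j=ET_l-ET_{l-1}$ does not depend on $j$. Hence $E\hat\theta(y)=ET_L$, which is within $C2^{-pL}$ of $\theta(y)$. Since $W_L\ge1>W_{L+1}$, Minkowski's inequality yields

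$$\{E(\hat\theta(y)-\theta(y))^2\}^{1/2}\le C\sum_{l=1}^{L+1}\frac{2^{-pl}}{\sqrt{1+W_l}}.\tag{5.8}$$

From $W_l\le N2^{-(2s+1)l}$ we get $2^L\le N^{1/(2s+1)}$. So there is $\rho=C(\log N)^4\ge1$ such that

$$\nu_l\le(\rho2^l)^\kappa\qquad(l\le L+1).\tag{5.9}$$

Then $W_l\ge I(2^{-l}/\rho)$, and each term of (5.8) is at most $\rho^p\Psi$. There are at most $C\log N$ terms. ∎

**Proof of Theorem 1(ii).** Let $G=\lceil16\log N\rceil$. If $J<G$, then $\Psi\ge G^{-1/2}$ and the estimate 0 suffices.

Otherwise, order the individuals by decreasing $n_j$ and deal them cyclically into $G$ subsamples. Their contributions to $I(h)$ are nonincreasing in this order and lie in $[0,1]$. Hence the function $I'$ of any subsample satisfies $1+I\le G(1+I')$, and its value of $\Psi$ is at most $\sqrt G\,\Psi$.

Compute (2.4) on each subsample, at $N$ equally spaced points of $S$. Take the median at each point and project it on $[0,1]$. By part (i) and the argument of Step 2, all the errors are at most $C(\log N)^{4p+3/2}\Psi$, except with probability $Ne^{-G/8}\le1/N$. Extend the estimate to $S$ using the nearest grid point. Since $\theta$ is 2-Lipschitz and $\Psi\ge(1+J)^{-1/2}\ge1/N$, the result follows. ∎

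**Proof of Theorem 2(i) and (ii).** We use the two-point method (see Tsybakov, 2009, Chapter 2). If the laws of the data under two models are within total variation distance $1/2$, then under one of them the expected error is at least a quarter of the distance between the two targets. A Kullback–Leibler divergence of at most $1/2$ suffices for this. We take uniform ages and Gaussian errors.

*Step 1: two populations.* Fix $h\in[(2N)^{-1/\kappa},1]$. Smaller values do not affect $\Psi$ or $\Psi_0$. Let $\Gamma$ be a large constant, and from now on put

$$K=2\lceil\log N\rceil,\qquad H=h^{1/p}/8,\qquad\omega=\Gamma K/H^p,\qquad\epsilon=\omega^{-p}/\Gamma.$$

For (i), let $\mathcal Z=\{y\}$ and $H'=H^p$. For (ii), let $\mathcal Z$ consist of the centres of $\lfloor1/(2H)\rfloor$ disjoint open intervals of length $H$ in $S$, and let $H'=H$. In both cases $\#\mathcal Z\le8N$ and $\omega H'\ge\Gamma K$.

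Choose a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Define

$$\psi_z(t)=\chi\Big(\frac{t-z}H\Big)\frac{(t-z)^r}{r!},\qquad\zeta_z(t)=\omega^{-r}\chi\Big(\frac{t-z}{H'}\Big)\cos\Big(\omega(t-z)-\frac{r\pi}2\Big).$$

Each individual receives independent variables $\eta\in\{-1,1\}$ and $B_z$, $z\in\mathcal Z$, where $B_z+K/2$ is binomial $(K,1/2)$. The curve is

$$X(t)=X_0(t)+\sum_{z\in\mathcal Z}\Big\{\frac{\pi B_z}\omega\psi_z(t)+\eta(-1)^{B_z}\epsilon\,\zeta_z(t)\Big\},\qquad X_0(t)=\frac{t^{r+1}}{(r+1)!}.$$

The two populations are given by $E\eta=\pm\lambda$, with $\lambda\in(0,1/2]$ to be chosen. Since $EB_z=E(-1)^{B_z}=0$, both have $m_1=X_0$.

For $\mu\le d+1$, the $\mu$th derivatives of the two terms in braces are bounded by $CH^{s-\mu}/\Gamma$ and $C\omega^{\mu-s}/\Gamma$, respectively. The supports for different $z$ are disjoint. Interpolating between the orders $d$ and $d+1$, separately for the two sums, gives $\|X-X_0\|_s\le C/\Gamma$. So (3.1) holds for large $\Gamma$.

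*Step 2: the distance between the targets.* Put $g_\eta(x)=x+\eta\epsilon\cos\omega(x-z)$. This function is increasing, since $\epsilon\omega\le1/\Gamma$. For $|t-z|\le H'/4$ we have $V(t)=g_\eta(t+\pi B_z/\omega)$. Moreover $\epsilon+\pi|B_z|/\omega\le H'/8$ for large $\Gamma$. Hence

$$V^{-1}(x)=g_\eta^{-1}(x)-\pi B_z/\omega\qquad\text{for }|x-z|\le H'/8.$$

Now $g_\eta^{-1}(x)$ differs from $x-\eta\epsilon\cos\omega(x-z)$ by at most $\epsilon^2\omega\le\epsilon/\Gamma$. So the two structural means satisfy

$$|\theta_+(x)-\theta_-(x)|\ge2\lambda\epsilon\,\{|\cos\omega(x-z)|-1/\Gamma\}\qquad\text{for }|x-z|\le H'/8.\tag{5.10}$$

In case (i), their distance at $y$ is at least $\lambda\epsilon$. In case (ii), the intervals in (5.10) have total length at least $1/16$, and each contains a full period of the cosine. The $L_1$ distance is then at least $c\lambda\epsilon$.

*Step 3: individuals with $n_j<h^{-\kappa}$.* Let $\varphi_x$ be a Gaussian density with covariance $\sigma^2\mathrm{Id}$, whose mean is a fixed vector plus $x\beta$. If $B$ is distributed as $B_z$, then $E\{(-1)^B\varphi_{\pi B/\omega}\}$ is $\pm2^{-K}$ times a $K$th finite difference of $x\mapsto\varphi_x$, with step $\pi/\omega$.

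The $K$th Hermite polynomial has second moment $K!$ under the standard normal law. Hence $\|\partial_x^K\varphi_x\|_{L_1}\le(|\beta|/\sigma)^K\sqrt{K!}$, and

$$\big\|E\{(-1)^B\varphi_{\pi B/\omega}\}\big\|_{L_1}\le\Big(\frac{\pi|\beta|\sqrt K}{2\sigma\omega}\Big)^K.\tag{5.11}$$

Let $Q_\pm^j$ be the density of the data of individual $j$ given $\eta=\pm1$. Condition on the ages, and suppose that $\mathsf n$ of them fall in $(z-H/2,z+H/2)$. Consider the corresponding responses. The difference of their densities under $\eta=1$ and $\eta=-1$ is a difference of two expressions as in (5.11), one for each sign in front of $\epsilon\zeta_z$. Here $\beta=(\psi_z(t_i))_i$, so $|\beta|^2\le\mathsf nH^{2r}$.

We have $E\mathsf n^{K/2}\le(n_jH+K)^{K/2}$. Indeed, expand the power of the sum of indicators. Each successive index is either new, with total weight at most $n_jH$, or one of at most $K$ earlier indices.

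Since $n_jH^{2s+1}\le1$, the $L_1$ distance for this interval, averaged over the ages, is at most

$$2\Big(\frac{\pi^2(n_jH+K)H^{2s}}{4\sigma^2\Gamma^2K}\Big)^{K/2}\le2\Big(\frac{\pi^2}{2\sigma^2\Gamma^2}\Big)^{K/2}\le2e^{-K}$$

for large $\Gamma$. Given $\eta$ and the ages, the responses in different intervals are independent, and the remaining responses do not depend on $\eta$. Therefore

$$\|Q_+^j-Q_-^j\|_{L_1}\le16Ne^{-K}\le16/N.$$

*Step 4: conclusion.* Put $\mathcal D_j=\int(Q_+^j-Q_-^j)^2/(Q_+^j+Q_-^j)$. In the two populations, the data of individual $j$ have densities

$$\tfrac12(1\pm\lambda)Q_+^j+\tfrac12(1\mp\lambda)Q_-^j.$$

Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $4\lambda^2\mathcal D_j$.

We always have $\mathcal D_j\le\|Q_+^j-Q_-^j\|_{L_1}\le2$. By Step 3, $\sum_j\mathcal D_j\le16+2J(h)$.

In case (i) we also use $\mathcal D_j\le2\,\mathrm{KL}(Q_+^j,Q_-^j)$. By convexity of the divergence,

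$$\mathrm{KL}(Q_+^j,Q_-^j)\le\frac{2n_j\epsilon^2}{\sigma^2}\int\zeta_y^2\le Cn_j\omega^{-2s}H'\le Cn_jh^{2s+1}.$$

So in this case $\sum_j\mathcal D_j\le C(1+I(h))$.

Take $\lambda=c(1+I(h))^{-1/2}$ in case (i) and $\lambda=c(1+J(h))^{-1/2}$ in case (ii), with $c$ small. The total divergence is then at most $1/2$, and the risk is at least $c\lambda\epsilon\ge c\lambda h^p(\log N)^{-p}$. It remains to take the supremum over $h$. ∎

**Proof of Theorem 2(iii).** Take $H=N^{-1/(2s+1)}/8$, with $\mathcal Z$ and $\psi_z$ as above. Give all individuals the same curve

$$X_0+\Gamma^{-1}H^p\sum_{z\in\mathcal Z}\iota_z\psi_z,\qquad\iota_z=\pm1.$$

For large $\Gamma$ it satisfies (3.1), and $\theta(x)=x-\iota_zH^p/\Gamma$ for $|x-z|\le H/8$. Changing one sign gives a divergence of at most $2NH^{2s+1}/(\Gamma\sigma)^2\le1/2$.

With $\mathcal Z=\{y\}$, the two-point method gives $R_y\ge cH^p$. With the other choice of $\mathcal Z$, apply it on each interval, average over the signs and sum over the intervals (Assouad's method). This gives $R_1\ge cH^p$. ∎

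**Proof of Theorem 3(i).** We may suppose that the cohorts are $[x_i,2x_i]$, with $1\le x_1\le\dots\le x_k\le N$. Put $x_0=1$, $x_{k+1}=N$ and

$$\Omega=\max_{0\le i\le k}\frac{x_{i+1}}{Nx_i^\alpha}.$$

For $h=1$ we have $J(h)\le N/x_1$. For $h=(3x_i)^{-1/\kappa}$, $1\le i\le k$, only the cohorts after the $i$th are counted, so $J(h)\le N/x_{i+1}$. Since $\alpha=2p/\kappa$, these choices give

$$\Psi^2\ge\Psi_0^2\ge c\,\Omega.\tag{5.12}$$

By definition $x_{i+1}\le N\Omega\,x_i^\alpha$. Induction gives $N=x_{k+1}\le(N\Omega)^{e_{k+1}}$, that is, $\Omega\ge N^{-2\gamma_k}$. The result follows from Theorem 2. ∎

**Proof of Theorem 3(ii).** Consider any design in which, for each $i$, at least $cN/x_i$ individuals are measured $x_i$ times. Keep the notation $x_0$, $x_{k+1}$ and $\Omega$. For $\rho\ge1$ and $0<h\le1$, let

$$W=\sum_{j:\ n_j\ge(\rho/h)^\kappa}\min\{1,n_jh^{2s+1}\}.$$

Let $i\le k$ be the largest index with $x_i\le(\rho/h)^\kappa$. Then $h^{2p}\le\rho^{2p}x_i^{-\alpha}$. We also have

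$$1+W\ge c\min\{N/x_{i+1},\,Nh^{2s+1}\}.$$

For $i<k$ this holds because cohort $i+1$ is counted in $W$. For $i=k$ it holds because $x_{k+1}=N$. Hence

$$\frac{h^{2p}}{1+W}\le C\rho^{2p}\Omega+C\min\Big\{h^{2p},\frac1{Nh^{2q}}\Big\}.\tag{5.13}$$

For large $N$ the design (3.4) is of this kind. Since $e_{i+1}=1+\alpha e_i$, with $e_0=0$, it has $\Omega\le2N^{-2\gamma_k}$.

Taking $\rho=1$ in (5.13) gives $\Psi\le C(N^{-\gamma_k}+N^{-\gamma_*})$. Theorem 1(ii) then gives the bound on $R_\infty$.

Now take $\rho$ as in (5.9) and $h=2^{-l}$, so that $W_l\ge W$. By (5.8) and (5.13), the root mean squared error at any $y\in S$ is at most

$$C(\log N)^{4p+1}N^{-\gamma_k}+CN^{-1/2}\sum_{l\le L+1}2^{ql}.$$

Since $2^L\le N^{1/(2s+1)}$, the second term is at most $CN^{-\gamma_*}$. This bounds $R_y$, $R_1$ and $R_2$. ∎

**Proof of Theorem 4.** Let $n=\max_jn_j$, so that $J\le2N/n$.

First take the curves $t+\eta/8$, with $\eta=\pm1$ and $E\eta=\pm cJ^{-1/2}$. For small $c$, the divergence between the two models is at most $1/2$, even if the curves are observed completely. Hence the risk is at least $cJ^{-1/2}\ge c(n/N)^{1/2}$.

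Next let $K$ and $B$ be as in the proof of Theorem 2, and put $\omega=\Gamma K\sqrt n$ and $\epsilon=\omega^{-s}/\Gamma$. For a fixed sign $\eta$, consider the population

$$X(t)=t+\pi B/\omega+\xi\epsilon\cos\omega(t-y),\qquad\xi=\eta(-1)^B.$$

For large $\Gamma$ it satisfies (3.1), and its structural mean on $S$ is $g_\eta^{-1}$, with $z=y$. As in (5.10), the targets for $\eta=\pm1$ are at distance at least $c\epsilon$, both at $y$ and in $L_1(S)$.

Whatever the rule for the ages, the data can be generated recursively from the randomization and the variables

$$\big(\xi^j,\ (\pi B^j/\omega+\varepsilon_i^j)_{i\le n_j}\big),\qquad j=1,\dots,J,$$

by a map which does not depend on $\eta$. Apply (5.11) with $\beta=(1,\dots,1)$. For large $\Gamma$, the laws of these variables under $\eta=\pm1$ are within total variation distance

$$J\Big(\frac{\pi\sqrt{nK}}{2\sigma\omega}\Big)^K\le Ne^{-K}\le\frac12.$$

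So the risk is also at least $c\epsilon\ge c(\log N)^{-s}n^{-s/2}$. Finally, $\max\{(n/N)^{1/2},n^{-s/2}\}\ge N^{-s/(2s+2)}$ for every $n$. ∎
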